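# Critical Arity of Symmetric RL Methods: Separation and Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinon, Jungers and Delvenne studied Reinforcement Learning (RL) methods that observe final states one at a time, through functions invariant under permutations of the coordinates. They proved that these methods can need $\Omega(2^H)$ interactions on problems of horizon $H$ that goal-conditioning solves efficiently. We ask how many final states such a function must see together before this separation disappears.

For states of dimension $64H\le n\le H^{O(1)}$, the answer is $\log_2(n/\sqrt H)+o(\log H)$. Below this number, the $\Omega(2^H)$ lower bound persists against the same goal-conditioned algorithm. Above it, every RL method whose guarantee does not depend on the order of the coordinates can be simulated with overhead $2^{o(H)}$.

The proof also determines how many multisets of $n$ points, in any dimension, can share all their $k$-dimensional marginals. For $k=\gamma\log_2n$ with $0<\gamma<1$, this number is $\exp(n^{\min\{1,\,2-2\gamma\}+o(1)})$.

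## 1 Introduction

A lower bound for a class of RL methods identifies information that these methods discard. To use it in the design of algorithms, one also needs to know how much of this information must be restored.

Sun et al. (2019) separated model-based from model-free methods by letting the latter observe a state only through the values of a class of functions. Pinon et al. (2023) replaced this restriction by a symmetry: a final state may be evaluated by any function that treats all coordinates alike. Their class covers idealized forms of Q-learning, policy gradient and tree search, and a general-purpose goal-conditioned algorithm is exponentially faster than all its members. The approach is developed in Pinon et al. (2025a). A different argument gives a barrier for one algorithm based on hindsight experience replay (Pinon et al., 2025b).

In the model of Pinon et al. (2023), a function receives only one final state. Their hard problems become easy if it may receive two, since it can then measure the distance to the goal. One might therefore suspect that a few comparisons between outcomes are all that the class lacks. We call the number of final states that a symmetric function may receive its *arity*, and we determine the arity at which the separation ends.

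First, we extend the lower bound from arity one to almost $\log_2(n/\sqrt H)$. In dimension linear in $H$, as in the original construction, this is $(\frac12-o(1))\log_2H$. The efficient method is still the algorithm of Pinon et al. (2023), without modification.

Our second and main contribution is a matching converse. It transforms an arbitrary RL method into one of arity $k\ge2$, without any knowledge of the problem. Up to polynomial factors, the overhead depends only on $n$ and $k$.

Both results concern the recovery of points from their marginals. It is known that $n$ points are determined by their marginals of order $\lfloor\log_2n\rfloor+1$. Forms of this fact appear in the study of null designs (Frankl and Pach, 1983), population recovery (Wigderson and Yehudayoff, 2016) and separating invariants (Kemper et al., 2022). For subsets of a fixed Boolean cube, typical uniqueness begins near half the dimension (Vershynin, 2024; Chen, 2026; Anthony, 2027), and our hard problems use this phenomenon. The converse needs a bound on the *number* of solutions when uniqueness fails, independent of the ambient dimension. To our knowledge, no sharp bound of this kind was available.

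Section 2 fixes the notation and Section 3 defines the classes of methods. Section 4 presents the main theorem and the ideas behind it. Section 5 derives its consequences, and Section 6 discusses what remains open. Complete proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, $\oplus$ for addition modulo 2, and $\mathbf 1[\cdot]$ for an indicator. Products of vectors are coordinatewise. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$.

An RL problem $M$ is a Markov Decision Process with horizon $H$ and actions $\{0,1\}$. Its states are pairs $(t,x)\in\{0,\dots,H\}\times\mathbb R^n$. The time step $t$ starts at $0$ and increases by one at each transition, and we usually leave it implicit. States with $t=H$ are *final*. The total reward of every trajectory lies in $[0,1]$.

A policy maps $\{0,\dots,H-1\}\times\mathbb R^n$ to distributions over actions. It is *$\epsilon$-optimal* if its expected total reward is within $\epsilon$ of the maximum.

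For a permutation of the coordinates $p$, the problem $pM$ is obtained by replacing each state $s$ by $p(s)$. We define $UM$ in the same way for an orthogonal matrix $U$.

## 3 A formalization of RL classes with bounded arity

Methods interact with a problem through Algorithm 1. A pointer to a state is its index in the list of states produced so far.

> **Algorithm 1.** The interface of arity $k$. It maintains the list $D$ of all non-final states produced so far.
>
> - $\mathrm{Init}()$ draws an initial state and returns it with a pointer.
> - $\mathrm{Step}(\bar s,a)$ takes a pointer to a non-final state and draws a transition. It returns the reward and a pointer to the next state. It also returns that state if it is not final.
> - $\mathrm{Eval}(f,\bar s_1,\dots,\bar s_k)$ takes $k$ pointers, possibly repeated, and returns $f(s_1,\dots,s_k,D)$.

**Definition 1.** A method has *arity $k$* if it accesses the problem only through Algorithm 1, and every real-valued function $f$ that it submits satisfies
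$$f(p(s_1),\dots,p(s_k),p(D))=f(s_1,\dots,s_k,D)$$
for all permutations of the coordinates $p$. An *unrestricted* method uses only Init and Step, but is also shown the final states.

Methods may be randomized and adaptive. We count their calls to the interface and place no limit on their computation.

Pinon et al. (2023) also let a method name the state from which it steps. Our lower bound holds, with the same proof, if a method can request a pointer to any non-final state of the problem. Pointers to arbitrary vectors must be excluded, since $(1,2,\dots,n)$ would label the coordinates.

### 3.1 Translation of classical RL methods

Arity one contains the methods translated by Pinon et al. (2023). The labels of their dataset are known to the method, so they can be built into $f$.

Arity two allows reward shaping by the distance to an observed goal. It also allows every learner based on a radial or dot-product kernel, trained on any number of final states, because a Gram matrix can be obtained entry by entry. Arity $k$ adds all correlations $\sum_js_1(j)\cdots s_k(j)$.

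In the family of Pinon et al. (2023), the inner product of a controlled final state with the goal is the number of correct actions. Changing one action at a time therefore solves that family at arity two.

## 4 Main theorem

We recall the efficient method of the original separation, with one active feature.

> **Algorithm 2.** Goal-conditioning (Pinon et al., 2023).
>
> 1. Sample $N$ trajectories with uniformly random actions.
> 2. Let $g$ be a sampled final state entered with maximal reward.
> 3. For each $t$, choose $f^t$ minimizing the empirical error in predicting $a_t$, among the functions $(s_t,s_H)\mapsto\mathbf 1[\langle\omega,(s_t,s_H)\rangle>0]$ where $\omega\in\mathbb R^{2n}$ has at most one non-zero entry.
> 4. Return the policy $s_t\mapsto f^t(s_t,g)$.

For $k\ge2$, put $q=\lfloor k/2\rfloor$ and define
$$E(n,k)=\begin{cases}4q\,n^{1/q}\min\{n,\;n^2/4^k\}&\text{if }2^k\le n,\\0&\text{otherwise,}\end{cases}\qquad\Gamma(n,k)=(2n^2+1)^{E(n,k)}.$$

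**Theorem 2.**

1. *(Separation.) Let $H\ge3$, $n\ge64H$, $\mu=\lceil\log H\rceil+4$, and*
$$1\le k\le\log n-2-\mu/2-\sqrt{\mu\ln\mu}.\tag{1}$$
*There is a family of problems with horizon $H$ and states in $\{0,1\}^n$ with the following properties.*

   *(a) On each problem, under any permutation of the coordinates, Algorithm 2 returns an optimal policy with probability at least $1-\delta$ from $N=O(H^2\log^2n\,\log(n/\delta))$ trajectories.*

   *(b) For each method of arity $k$ making at most $Q$ calls, there is a problem on which it returns a $\frac14$-optimal policy with probability at most $(Q+2)/2^{H-2}$.*

2. *(Simulation.) Let $k\ge2$ and $\epsilon\in(0,1)$. For every unrestricted method $A$ making at most $Q\ge1$ calls, there is a method $B$ of arity $k$ making at most*
$$\Gamma(n,k)\cdot Q\cdot\mathrm{poly}(n,H,1/\epsilon)$$
*calls, such that the following holds for every problem $M$. If $A$ returns an $\epsilon$-optimal policy with probability at least $2/3$ on every $pM$, then $B$ returns a $3\epsilon$-optimal policy with probability at least $2/3$ on $M$.*

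Appendix A contains the proof. We describe its ideas here.

For the separation, we keep the two-sided layout of Pinon et al. (2023). One side displays the goal by chance, and the other reaches it only through a hidden word $b$. We index coordinates by the vertices of a Boolean cube, so that final states are Boolean functions. Each failed attempt ends in a function of a single variable. A symmetric function of the goal and $k-1$ such states sees only low-degree Fourier coefficients of the goal. We choose goals that share these coefficients but spell all possible words on $H-2$ special vertices. The dynamics makes each special vertex the best predictor of one action, so Algorithm 2 reads $b$ from the goal.

For the simulation, $B$ rebuilds the states up to a common permutation and passes them to $A$. It predicts each new state from its low-order correlations with earlier states. A mistake at a coordinate increases a leverage score of that coordinate. These scores are at most one, so the number of mistakes is bounded independently of the length of the run. The correlations that $B$ cannot ask for are integers, and the prediction approximates them well enough that few are rounded incorrectly. The method guesses the corrections in advance, and repeats the run enough times that a guess is likely to be right.

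The condition $k\ge2$ is necessary, even for $n=3$. Let the first coordinate store the actions as an integer, reward only the word $b$, and end in $(0,1,0)$ or $(0,0,1)$ according to the parity of $\sum_ta_tb_t$. Comparing the outcomes of the zero word and the unit words reveals $b$. A function of arity one cannot distinguish the two outcomes, which leaves only exhaustive search.

## 5 Consequences

The proofs for this section are in Appendix B. The first consequence answers our question.

**Corollary 3 (Critical arity).** *Let $H\to\infty$ with $64H\le n\le H^{O(1)}$, and put $k^*=\log(n/\sqrt H)$. There is an absolute constant $C$ such that:*

- *if $k\le k^*-C\sqrt{\log H\log\log H}$, some family solved by Algorithm 2 with $\mathrm{poly}(H)$ calls requires $\Omega(2^H)$ calls at arity $k$;*
- *if $k\ge k^*+\log\log n+\omega(1)$, then $\Gamma(n,k)=2^{o(H)}$.*

The two parts of the theorem also match when the overhead is measured in terms of the dimension.

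**Corollary 4 (Optimal overhead).** *Let $k\to\infty$ with $k=(\gamma+o(1))\log n$ and $0\le\gamma<1$. Then*
$$\Gamma(n,k)=\exp\big(n^{\min\{1,\,2-2\gamma\}+o(1)}\big),\tag{2}$$
*and part 2 of Theorem 2 is false with any smaller constant in place of $\min\{1,2-2\gamma\}$.*

The exponent thus stays at one until $k=\frac12\log n$, and then decreases linearly to zero at $k=\log n$. The same law holds for the underlying combinatorial problem.

**Corollary 5 (Multisets with equal marginals).** *Let $L(n,k)$ be the supremum, over all dimensions $m$, of the number of multisets of $n$ points of $\mathbb R^m$ that can have the same projection on every set of at most $k$ coordinates. Then $L(n,k)\le\Gamma(n,k)$ for $k\ge2$. In the regime of Corollary 4, $L(n,k)$ is given by the right-hand side of (2).*

Finally, the hard family applies to some methods that train on arbitrarily many final states. Call an unrestricted method *rotation-invariant* if its sequence of calls has the same distribution on $UM$ as on $M$, for all $M$ and all orthogonal $U$.

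**Corollary 6.** *Consider the family of Theorem 2 for some $k\ge2$. For every rotation-invariant method making at most $Q$ calls, there is a problem on which it obtains the reward of the controlled side with probability at most $Q/2^{H-2}$.*

Suppose that states enter a method only as inputs of fully connected layers, initialized with i.i.d. centered Gaussian weights and trained by plain stochastic gradient descent. The substitution $W\mapsto WU^\top$ preserves the initial distribution and commutes with the updates, so the method is rotation-invariant. This observation goes back to Ng (2004); see also Warmuth et al. (2021). Corollary 6 therefore covers universal value functions and inverse dynamics models trained in this way, at any width and with hindsight relabelling.

## 6 Conclusion and discussion

The separation of Pinon et al. (2023) survives far beyond pairwise comparisons of outcomes, and it ends near arity $\log(n/\sqrt H)$. Past that point, an $\Omega(2^H)$ separation from a method that succeeds under every ordering of the coordinates requires a further restriction.

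Three questions remain.

- **Bounded arity.** For fixed $k\ge2$, we only place the logarithm of the optimal overhead between $\Omega(n)$ and $O(n^{1+1/\lfloor k/2\rfloor}\log n)$.
- **Noise.** The simulation uses exact answers from Eval, as the original interface permits. We have not determined the critical arity for noisy answers.
- **Adaptive optimizers.** Corollary 6 does not cover AdamW, which Pinon et al. (2023) use in their experiments. We do not know whether it learns our family efficiently.

## A Main theorem proof

### A.1 Separation

Put $h=H-2$, $m=\lfloor\log n\rfloor-1$ and $\Omega=\{0,1\}^m$. The hypotheses give
$$\mu\le m,\qquad h\le2^\mu/16,\qquad2^m+h+1\le n,\qquad k-(m-\mu)\le d_0,$$
where $d_0=\mu/2-\sqrt{\mu\ln\mu}$.

We use the Sauer–Shelah lemma (Sauer, 1972): a family of more than $\sum_{i<h}\binom Wi$ two-valued functions on $W$ points takes all $2^h$ patterns on some $h$ points.

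**Lemma 7.** *There are points $u^1,\dots,u^h\in\Omega$ and functions $g_b:\Omega\to\{0,1\}$, indexed by $b\in\{0,1\}^h$, such that:*

1. *$g_b(u^t)=b_t$ for all $b$ and $t$;*
2. *on every subcube obtained by fixing at most $k$ variables, the number of ones of $g_b$ does not depend on $b$.*

*Proof.* Let $W=2^\mu$. For $G:\{0,1\}^\mu\to\{\pm1\}$ and $S\subseteq[\mu]$, the Fourier coefficient
$$\widehat G(S)=\sum_vG(v)(-1)^{\sum_{i\in S}v_i}$$
takes at most $W+1\le2^{\mu+1}$ values. By Hoeffding's inequality, at most $W/\mu^2$ sets $S$ have $|S|\le d_0$. The coefficients on these sets thus divide the $2^W$ functions into at most $2^{W(\mu+1)/\mu^2}\le2^{W/2}$ classes. Some class has at least $2^{W/2}$ members.

Since $\sum_{i\le W/16}\binom Wi\le(16e)^{W/16}<2^{W/2}$, there are points $v^1,\dots,v^h$ and members $G_b$ of this class with $G_b(v^t)=(-1)^{b_t}$. Write elements of $\Omega$ as $(v,v')$ with $v\in\{0,1\}^\mu$, and define
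$$(-1)^{g_b(v,v')}=G_b(v)(-1)^{\sum_iv'_i},\qquad u^t=(v^t,0).$$
This gives the first property.

Let $S\subseteq[m]$ with $|S|\le k$. The Fourier coefficient of $(-1)^{g_b}$ at $S$ vanishes unless $S$ contains the last $m-\mu$ variables. In that case it equals $2^{m-\mu}\widehat{G_b}(S\cap[\mu])$, and $|S\cap[\mu]|\le d_0$. In both cases it is independent of $b$. The indicator of a subcube fixing at most $k$ variables has degree at most $k$, so the second property follows. ∎

**The family.** A state has one flag coordinate, $h$ memory coordinates, and one coordinate for each $u\in\Omega$. The remaining coordinates are always zero. Non-final states vanish on $\Omega$. Final states vanish outside $\Omega$, and we identify them with functions on $\Omega$.

The problem $M_b$ starts at the zero vector. Its first transition sets the flag to a uniform bit. Rewards are zero unless stated otherwise.

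- *Uncontrolled side (flag 0).* The state stays zero until the last transition. With probability $1/3$, this transition leads to $g_b$ with reward 1. Otherwise it leads to zero.
- *Controlled side (flag 1).* For $t\in[h]$, the action $a_t$ is written in memory coordinate $t$. At time $H-1$, the memory holds a word $a$. If $a=b$, the last transition leads to $g_b$ with reward 1. Otherwise it draws $\tau\in[h]$ and $i\in[m]$ independently and uniformly, and leads to
$$u\mapsto a_\tau\oplus u_i\oplus u_i^\tau.\tag{3}$$

A policy that plays $b$ with probability $\pi(b)$ on the controlled side has value $\frac16+\frac12\pi(b)$. It is optimal if $\pi(b)=1$, and it is $\frac14$-optimal only if $\pi(b)\ge\frac12$.

**Proof of 1(a).** On binary inputs, a hypothesis of Algorithm 2 is either zero or a single coordinate of $(s_t,s_H)$. Fix $t\in[h]$. Under uniform actions, every hypothesis has error $\frac12$ on the uncontrolled side. The same holds on the controlled side, except possibly for the coordinates $s_H(u)$ with $u\in\Omega$. Let $\mathrm{err}(u)$ be the error of $s_H(u)$ conditioned on that side.

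Let $\mathrm{err}'(u)$ be the same error in the modified dynamics where (3) is also used for $a=b$. If $\tau\ne t$, the final state is then independent of $a_t$. If $\tau=t$, the coordinate $u$ is wrong exactly when $u_i\ne u_i^t$. Hence, for $u$ at Hamming distance $\Delta$ from $u^t$,
$$\mathrm{err}'(u)=\frac12-\frac1{2h}+\frac{\Delta}{hm}.$$

In (3), the coordinates $u$ and $u^t$ differ with probability $\Delta/m$. The event $a=b$ thus contributes at most $2^{-h}\Delta/m$ to $\mathrm{err}'(u)-\mathrm{err}'(u^t)$. In the true dynamics, the coordinate $u^t$ is correct on this event, by Lemma 7. Therefore $\mathrm{err}(u^t)\le\frac12-\frac1{2h}$, and for $u\ne u^t$,
$$\mathrm{err}(u)-\mathrm{err}(u^t)\ge\frac\Delta m\Big(\frac1h-2^{-h}\Big)\ge\frac1{2hm}.$$

Over both sides, $s_H(u^t)$ is better than every other hypothesis by at least $1/(4hm)$. By Hoeffding's inequality and a union bound, it is selected for all $t\in[h]$ except with probability at most
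$$2h(2n+1)\exp\big(-N/(32h^2m^2)\big).$$
The algorithm sets $g=g_b$ except with probability at most $(5/6)^N$. When both steps succeed, it plays $g_b(u^t)=b_t$ at each time $t\in[h]$. This gives the stated bound on $N$. The argument does not use the order of the coordinates. ∎

**Proof of 1(b).** We reduce to the search for one rewarding arm, as in Sun et al. (2019) and Pinon et al. (2023). Let $M_*$ be the problem that displays the goal $g_0$ of the zero word on the uncontrolled side, and uses (3) with reward zero for every word on the controlled side. Say that a method *tries* $a$ when it steps from the controlled state with memory $a$ at time $H-1$.

Run the method on $M_b$ and on $M_*$ with the same random draws. We claim that it receives the same answers until it tries $b$. Up to that time the states produced agree, except that $g_b$ replaces $g_0$. Only the answers of Eval need to be checked.

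The arguments of the form (3) in a call depend together on a set $I$ of at most $k$ variables. By Lemma 7, there is a permutation of $\Omega$ that preserves each subcube obtained by fixing $I$ and sends $g_b$ to $g_0$. Extend it by the identity outside $\Omega$. It fixes the arguments of the form (3), the zero state and all non-final states. By symmetry of $f$, the answers agree.

Now fix all random draws. The run on $M_*$ tries at most $Q$ words, and its output policy gives probability at least $\frac12$ to at most two words. For every other $b$, the run on $M_b$ returns that same policy, which is not $\frac14$-optimal. The success probability averaged over $b$ is therefore at most $(Q+2)2^{-h}$. ∎

### A.2 Decoding from low-order moments

Fix $k\ge2$, $q=\lfloor k/2\rfloor$ and an arbitrary finite sequence $y_1,y_2,\ldots\in\{0,1\}^n$. Write $y_S=\prod_{r\in S}y_r$, with $y_\emptyset$ the all-ones vector. In round $i$, a decoder knows $y_1,\dots,y_{i-1}$ and may request the *moments*
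$$\langle y_i,y_S\rangle,\qquad S\subseteq[i-1],\quad|S|\le k-1.$$

For this round, define
$$V_d=\mathrm{span}\{y_S:S\subseteq[i-1],\ |S|\le d\}.$$
Let $K_d$ be the orthogonal projector on $V_d$. The *atoms* are the classes of coordinates on which all earlier vectors are constant. The space $V_\infty$ consists of the vectors constant on each atom. Knowing $K_\infty y_i$ thus amounts to knowing the number of ones of $y_i$ in each atom.

The *leverage score* of coordinate $j$ is $\ell_d(j)=(K_d)_{jj}=\|K_de_j\|^2$. Up to normalization, it is the reciprocal of the Christoffel function (see Lasserre et al., 2022). It is non-decreasing in $d$ and in the round, and it satisfies $1/n=\ell_0(j)\le\ell_d(j)\le1$.

**Lemma 8 (Prediction).** *There is a deterministic rule that computes a prediction $\tilde y_i\in\{0,1\}^n$ from the earlier vectors and the moments, and errs in at most $q\,n^{1/q}$ rounds at each coordinate. In particular,*
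$$\sum_i\|y_i-\tilde y_i\|^2\le q\,n^{1+1/q}.$$

*Proof.* Fix a coordinate $j$ and omit it from the scores. In round $i$, let $\sigma=2y_i-y_\emptyset\in\{\pm1\}^n$. For $0\le d\le q-1$, put
$$\hat\sigma_d=\frac{\langle\sigma,(K_de_j)(K_{d+1}e_j)\rangle}{\ell_d}.$$
The product in the numerator belongs to $V_{2d+1}\subseteq V_{k-1}$, so the moments determine $\hat\sigma_d$.

Let primes refer to round $i+1$. We first show that
$$\ell'_{d+1}\ge\ell_{d+1}+\ell_d\,(\sigma(j)-\hat\sigma_d)^2.\tag{4}$$
The vector $v=(I-K_{d+1})(\sigma\cdot K_de_j)$ lies in $V'_{d+1}$ and is orthogonal to $V_{d+1}$. It satisfies
$$\|v\|^2\le\|\sigma\cdot K_de_j\|^2=\ell_d$$
and
$$v(j)=\sigma(j)\ell_d-\langle K_{d+1}e_j,\sigma\cdot K_de_j\rangle=\ell_d\,(\sigma(j)-\hat\sigma_d).$$
If $v=0$, then (4) follows from monotonicity. Otherwise $\ell'_{d+1}\ge\ell_{d+1}+v(j)^2/\|v\|^2$, which gives (4).

Let $\rho=\lfloor n^{1/q}\rfloor+1$. The *level* of the round is the least $d\ge0$ with $n\ell_{d+1}<\rho^{d+1}$. It is at most $q-1$, because $n\ell_q\le n<\rho^q$. By minimality and $n\ell_0=1$, a round of level $d$ satisfies
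$$\rho^d\le n\ell_d\le n\ell_{d+1}<\rho^{d+1}.\tag{5}$$

In such a round, predict $\tilde y_i(j)=\mathbf 1[\hat\sigma_d>0]$. A mistake implies $|\sigma(j)-\hat\sigma_d|\ge1$, so by (4) it increases $n\ell_{d+1}$ by at least $\rho^d$. Just before the $r$-th mistake at level $d$, we therefore have $r\rho^d\le n\ell_{d+1}<\rho^{d+1}$. This gives $r\le\rho-1\le n^{1/q}$. Summing over the $q$ levels concludes the proof. ∎

Lemma 8 is an online, coordinatewise counterpart of the bound of Rao (1947) for orthogonal arrays. If the $y_i$ are $k$-wise independent uniform bits on $[n]$, every prediction is zero, and the lemma bounds their number by $2qn^{1/q}$.

We now correct the predictions with a matrix of *advice*. The rounding step is the nearest-plane procedure of Babai (1986).

**Lemma 9 (Decoding).** *There is a deterministic decoder, taking advice $z\in\mathbb Z^{n\times n}$ and requesting at most $n$ moments per round, with the following property. For every finite sequence, there is a $z$ with $\sum_{r,l}|z_{rl}|\le E(n,k)$ for which it returns $K_\infty y_i$ in every round $i$.*

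*Proof.* In each round, the decoder builds a basis $y_{S_1},\dots,y_{S_\nu}$ of $V_\infty$. It starts from $y_\emptyset$ and successively extends a basis of $V_{d-1}$ to one of $V_d$ using sets of size $d$. Let $\theta_1,\dots,\theta_\nu$ be the Gram–Schmidt orthogonalization of this basis, without normalization. The vector $\prod_{r\in S_l}(y_r-\frac12y_\emptyset)$ differs from $y_{S_l}$ by an element of $V_{|S_l|-1}$, and its entries are $\pm2^{-|S_l|}$. Hence
$$\|\theta_l\|^2\le n/4^k\qquad\text{whenever }|S_l|\ge k.\tag{6}$$

The integers $c_l=\langle y_i,y_{S_l}\rangle$ determine $K_\infty y_i$. The decoder requests those with $|S_l|<k$. There are at most $n$ of them, and they determine all the moments. It then computes $\tilde y_i$ and $K_1y_i$.

If $\|K_1y_i\|^2=\langle y_i,y_\emptyset\rangle$, then $y_i\in V_1$, and the decoder returns $K_1y_i=y_i$. Every other round increases $\dim V_1$, so there are fewer than $n$ such rounds. In each of them the decoder reads the next unused row $\zeta$ of $z$, and proceeds as follows.

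*Case $4^k\le n$.* It returns $K_\infty(\tilde y_i+\zeta)$. The choice $\zeta=y_i-\tilde y_i$ is correct. By Lemma 8, $\sum|z_{rl}|\le qn^{1+1/q}\le E(n,k)$.

*Case $4^k>n$.* It treats the indices $l$ with $|S_l|\ge k$ in increasing order. The vector $y_{S_l}-\theta_l$ is a known combination of earlier basis vectors. From $c_1,\dots,c_{l-1}$, the decoder can therefore compute
$$\tilde c_l=\langle y_i,y_{S_l}-\theta_l\rangle+\langle\tilde y_i,\theta_l\rangle.$$
It uses $\mathrm{round}(\tilde c_l)+\zeta_l$ as the value of $c_l$.

The choice $\zeta_l=c_l-\mathrm{round}(\tilde c_l)$ is correct, and we set unused entries to zero. If $\zeta_l\ne0$, then $|c_l-\tilde c_l|\ge|\zeta_l|-\frac12\ge|\zeta_l|/2$. Thus, in all cases,
$$|\zeta_l|\le\zeta_l^2\le4(c_l-\tilde c_l)^2=4\langle y_i-\tilde y_i,\theta_l\rangle^2.$$
Bessel's inequality and (6) give
$$\sum_l|\zeta_l|\le\frac{4n}{4^k}\|y_i-\tilde y_i\|^2.$$
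Summing over rounds with Lemma 8 yields $\sum|z_{rl}|\le4qn^{1/q}\,n^2/4^k$.

It remains to show that $z=0$ suffices when $2^k>n$. For $|S|\ge k$, some binary pattern is then missing from the values of $(y_r)_{r\in S}$. The indicator of that pattern is the zero vector. It also equals $\pm y_S$ plus an element of $V_{|S|-1}$. So no such $S$ occurs in the basis, and no rounding takes place. ∎

### A.3 Simulation

We prove part 2 of Theorem 2 in four steps. Write $E=E(n,k)$ and $\Gamma=\Gamma(n,k)$.

**1. An ideal trial.** Draw a uniform permutation $p$, and run $A$ on $pM$ to obtain a policy $\hat\pi$. With probability at least $2/3$, the policy $\hat\pi\circ p$ is $\epsilon$-optimal for $M$.

The method will not know $p$, so we replace it by a permutation computed from non-final states. Let $J_0=\lceil6n/\epsilon\rceil$ and draw $J$ uniformly from $\{0,\dots,J_0-1\}$. Sample $J$ trajectories of $\hat\pi$ in $pM$. From the pairs $(s,p(s))$ for their non-final states, choose by a fixed rule a permutation $p'$ with $p'(s)=p(s)$ on all of them. The trial returns $\hat\pi\circ p'$.

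Let $\mathcal P_J$ be the partition of $[n]$ that groups the coordinates agreeing in all these states $s$. The permutation $p^{-1}p'$ preserves each block. Hence $p'(s)=p(s)$ for every state $s$ that is constant on the blocks.

Let $\eta_J$ be the conditional probability that a further trajectory of $\hat\pi\circ p$ contains a non-final state that is not constant on the blocks. The two policies act identically outside this event, so their values differ by at most $\eta_J$. The event strictly refines the partition, which can happen at most $n-1$ times. Therefore
$$\mathbb E\,\eta_J\le n/J_0\le\epsilon/6.$$
By Markov's inequality, the trial returns a $2\epsilon$-optimal policy with probability at least $\frac23-\frac16=\frac12$.

**2. Revealing the permutation gradually.** Split each state of $M$ produced during the trial into the indicator vectors of its distinct coordinate values, in increasing order of the values. This gives a sequence $y_1,y_2,\dots$, with at most $n$ vectors per state. The states of $pM$ are determined by these values and the vectors $\hat y_i=p(y_i)$.

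Just before $\hat y_i$ is revealed, condition on the whole history, including the state of $M$ from which $y_i$ comes. The trial has depended on $p$ only through $\hat y_1,\dots,\hat y_{i-1}$. So $p$ is uniform among the permutations with these images. Consequently, $\hat y_i$ is uniform among the binary vectors with the correct number of ones in each atom of $\hat y_1,\dots,\hat y_{i-1}$. The correct number is the number of ones of $y_i$ in the atom of $y_1,\dots,y_{i-1}$ with the same pattern.

We may thus generate the ideal trial without drawing $p$, by drawing each $\hat y_i$ uniformly subject to these counts. We use this version from now on.

**3. A trial of arity $k$.** Draw $z$ as a sum of $\lfloor E\rfloor$ independent matrices. Each is uniform among the zero matrix and the $2n^2$ matrices whose only non-zero entry is $\pm1$. Every integer matrix with $\sum|z_{rl}|\le E$ has probability at least $1/\Gamma$.

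Run the trial of step 2, but obtain the counts from the decoder of Lemma 9 with advice $z$, applied to $\hat y_1,\hat y_2,\dots$. Answer its requests by
$$\langle\hat y_i,\hat y_S\rangle=\langle y_i,y_S\rangle.$$
The right-hand side counts the coordinates at which at most $k$ given states take given values. It is therefore available from one call to Eval. The sorted coordinate values of a state take $n$ further calls, so each state costs at most $n^2+n$ calls to Eval. The non-final states needed to choose $p'$ are returned by the interface. If the advice is exhausted, a count is impossible, or $A$ makes an invalid call or exceeds its budget, stop and return the uniform policy.

Fix all random draws other than $z$. They determine an ideal trial and its sequence $(\hat y_i)$. Lemma 9 provides correct advice for this sequence. If $z$ equals that advice, induction on the rounds shows that the two trials coincide. Since $z$ is independent of the other draws, the trial of arity $k$ returns a $2\epsilon$-optimal policy with probability at least $1/(2\Gamma)$.

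**4. Repetition.** The method $B$ runs $R=\lceil4\Gamma\rceil$ independent trials. At least one succeeds, except with probability at most $e^{-2}<1/6$.

It then estimates the value of each returned policy from $\lceil2\epsilon^{-2}\ln(12R)\rceil$ trajectories and outputs the best. By Hoeffding's inequality, all estimates are within $\epsilon/2$ of the true values, except with probability at most $1/6$. The output is therefore $3\epsilon$-optimal with probability at least $2/3$.

The total number of calls is
$$O\Big(\Gamma\big[n^2(Q+nH/\epsilon)+H\epsilon^{-2}\ln(12R)\big]\Big).$$
Since $\ln R\le\mathrm{poly}(n)$, this is the announced bound. ∎

## B Proofs of the consequences

**Corollary 3.** The right-hand side of (1) is $k^*-O(\sqrt{\log H\log\log H})$, which gives the first claim. For the second, we may assume $k\le\log n$, since otherwise $\Gamma=1$. As $k\ge k^*\ge\frac12\log n$, we have $qn^{1/q}=O(\log n)$. Thus
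$$\log\Gamma=O\big(n^24^{-k}\log^2n\big)=O\big(H\,4^{k^*-k}\log^2n\big)=o(H).\qquad∎$$

**Corollary 4.** In this regime $qn^{1/q}\log n=n^{o(1)}$, which gives (2). Conversely, fix $0<\beta<\min\{1,2-2\gamma\}$ and take $H=\lceil n^\beta\rceil$. For large $n$ we have $n\ge64H$. Condition (1) also holds, because its right-hand side is $(1-\beta/2+o(1))\log n$ and $1-\beta/2>\gamma$.

Let $A$ be Algorithm 2 with $\delta=1/3$, and let $\epsilon=1/12$. By 1(a), $A$ satisfies the hypothesis of the simulation on the whole family with $Q=\mathrm{poly}(n)$. By 1(b), every method satisfying its conclusion makes $\Omega(2^{n^\beta})$ calls. ∎

**Corollary 5.** Fix the projections. Write a compatible multiset as the columns of an $m\times n$ matrix, in lexicographic order. Split its successive rows into the indicator vectors of their values, in increasing order, to obtain $y_1,y_2,\dots$. The projections determine these values and all the moments.

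Because of the ordering, the ones of $y_i$ occupy the first positions of each atom. So $y_i$ is determined by the earlier vectors and $K_\infty y_i$. By induction, correct advice in Lemma 9 determines the multiset. There are at most $\Gamma(n,k)$ admissible advice matrices, which gives the upper bound.

For the lower bound, choose $H=\lceil n^\beta\rceil$ as in the previous proof. Take the sets $\{(u,g_b(u)):u\in\Omega\}$ and pad each with $n-2^m$ copies of the origin. By Lemma 7, these $2^{H-2}$ multisets are distinct and have the same projections on every set of at most $k$ coordinates. ∎

**Corollary 6.** By Lemma 7, the vectors $g_b$ and $g_0$ have equal norms. Their difference is orthogonal to all states of the form (3) and to all non-final states. Let $U_b$ be the reflection in the hyperplane orthogonal to $g_b-g_0$, with $U_0$ the identity. It sends $g_b$ to $g_0$ and fixes those other states.

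The problem $U_bM_b$ therefore agrees with $M_*$, except for the transition made when $b$ is tried. By rotation invariance, the method tries $b$ with the same probability on $M_b$ as on $U_bM_b$, and hence as on $M_*$. On $M_*$, these probabilities sum over $b$ to at most $Q$. One of them is at most $Q/2^{H-2}$. ∎
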